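# Optimal Voucher Allocation under a Common Score Bias in Polynomial Time, and Densest k-Subgraph on Unit Interval Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A test understates the potential of disadvantaged students, and a planner has $k$ vouchers, each of which removes this bias for one student. Faenza, Gupta, Vuorinen and Zhang asked which recipients minimize the total number of ranks that disadvantaged students lose. They found the best interval of recipients in a continuous market with Pareto potentials. We consider arbitrary score data and arbitrary sets of recipients.

**Methodology/results:** We find an optimal set in polynomial time. We assume commonly ranked schools with one seat each, known scores without ties, and a bias that preserves the order among disadvantaged students. The algorithm solves a more general problem: choosing $k$ vertices of a unit interval graph to maximize their total weight plus the number of edges they induce. Hence Densest $k$-Subgraph and Minimum Bisection are solvable in polynomial time on unit interval graphs. This settles the unit interval case of a question going back to Corneil and Perl (1984).

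**Managerial implications:** In this model, exact targeting needs neither a fitted distribution nor a single band of recipients. Our running time has a very large exponent, so the result establishes tractability in principle and is not a practical procedure.

## 1 Introduction

Admission to New York City's specialized high schools depends on one test, and access to preparation for it is unequal. Faenza et al. (2020) proposed to address this before the test, by offering training to selected students. They define a student's *mistreatment* as the drop in the rank of her school relative to a market without bias.

Choosing the recipients is difficult because vouchers interact. A recipient overtakes advantaged students, but she also overtakes disadvantaged students just above her who received nothing. Faenza et al. minimize total mistreatment by assuming Pareto potentials and optimizing over intervals of recipients. On real data they use a grid search over intervals, and they list non-Pareto potentials as an open direction.

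We show that the unrestricted problem contains a long-standing open problem in graph algorithms, and we solve both.

### 1.1 Contributions

1. **Vouchers and Dense Subgraphs:** In a finite version of the market, minimizing total mistreatment is a vertex-weighted Densest $k$-Subgraph problem on a unit interval graph. Conversely, every unweighted instance of that problem arises from a market.

2. **An Exact Polynomial Algorithm:** We solve the graph problem for arbitrary rational vertex weights (Theorem 3). This gives optimal vouchers under the assumptions of Section 2, also when vouchers succeed independently with a common probability.

3. **Few Local Patterns:** The graph is a sequence of cliques, each with possibly exponentially many subsets. We show that sets satisfying certain local optimality conditions meet a clique in only polynomially many substantially different ways (Theorem 8). This lets the algorithm repeatedly halve its error while keeping its lists of candidates short.

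Section 2 gives the model and Section 3 the reductions. Section 4 presents the algorithm, and Section 5 discusses its limits. The longer proofs are in the appendices.

### 1.2 Related Work

The multiplicative model of bias is due to Kleinberg and Raghavan (2018), and Celis et al. (2020) study its effect on rankings. The voucher model, the objective and the variant in which vouchers may fail come from Faenza et al. (2020).

Corneil and Perl (1984) proved that Densest $k$-Subgraph is NP-hard on chordal graphs. Its complexity on interval graphs has been open since, even for unit intervals. Backer and Keil (2010) gave a $3/2$-approximation on unit interval graphs, and Nonner (2016) gave an approximation scheme on interval graphs. The closest work is by Alimi et al. (2026). They solve windows of any fixed width exactly, obtain approximation schemes for more general objectives, and record the exact problem on interval graphs as open.

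Several of our tools are known. The partition into cliques is the bubble model of Heggernes et al. (2009). Dynamic programs over a bounded number of cliques appear in Kratochvíl et al. (2020) and Alimi et al. (2026). Nonner also replaces a subset of a clique by one with nearly the same prefix counts. The last step of our counting proof is the familiar random-choice argument for set-pair inequalities such as that of Bollobás (1965). To our knowledge, Lemmas 11 and 12, Theorem 8 and the resulting algorithm are new.

## 2 A finite matching market

There are finitely many students and equally many schools. Each school has one seat, and all students rank the schools in the same order. Students are divided into a non-disadvantaged group $G_1$ and a disadvantaged group $G_2$.

Student $\theta$ has true potential $Z(\theta)$. A student in $G_2$ also has a biased potential $\hat Z(\theta)<Z(\theta)$. All these numbers are distinct and known to the planner. The bias is *common*, meaning that $\hat Z$ and $Z$ order $G_2$ in the same way. This covers the multiplicative model $\hat Z=\beta Z$ and the additive model $\hat Z=Z-\gamma$.

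Let $T\subseteq G_2$ be the set of voucher recipients. Students in $G_2\setminus T$ are perceived at $\hat Z$, and all others at $Z$. Schools rank students by perceived potential, so the stable matching sends $\theta$ to school $\mu_T(\theta)$, her position in this ranking. With $\mu=\mu_{G_2}$ the unbiased matching, the *total mistreatment* is
$$\sigma(T)=\sum_{\theta\in G_2}\max\{0,\ \mu_T(\theta)-\mu(\theta)\}.$$
This is the finite analogue of the positive area under the mistreatment curve of Faenza et al.

**Example.** Let the bias be 10 points. If $G_2$ has potentials $50,49,48$ and $G_1$ has one student at $45$, a voucher for the student at $48$ raises $\sigma$ from 3 to 4. If $G_2$ has potentials $90,70,50$ and $G_1$ has $85,45$, two vouchers can achieve $\sigma=0$, but not if they go to consecutive students of $G_2$.

## 3 Impact of Vouchers on Students

Join two students of $G_2$ when their intervals $[\hat Z(\theta),Z(\theta)]$ intersect. No interval contains another, so this is a unit interval graph (Roberts, 1969). Let $e(T)$ be the number of edges inside $T$. Let $o_\theta$ count the students of $G_1$ in the interval of $\theta$, and let $u_\theta$ count the neighbors of $\theta$ with higher potential.

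**Proposition 1.** *For every $T\subseteq G_2$, we have $\sigma(T)=\sigma(\emptyset)-\sum_{\theta\in T}(o_\theta-u_\theta)-e(T)$.*

*Proof.* Nobody overtakes a recipient, so she is not mistreated. A student $\theta\in G_2\setminus T$ overtakes nobody. She is overtaken by $o_\theta$ students of $G_1$ and by her lower neighbors in $T$. The overtakings of the second kind number $\sum_{\theta\in T}u_\theta-e(T)$ in total. ∎

An $n$-vertex unit interval graph can be represented in polynomial time by points $x_v$, with $u$ and $v$ adjacent exactly when $|x_u-x_v|<1$ (Corneil et al., 1995). After perturbing the points and closing gaps, we assume that they lie in $[1,2n+1)$ and have distinct fractional parts.

**Proposition 2.** *For every $n$-vertex unit interval graph, one can construct a market with $O(n^3)$ students in which $G_2$ is the vertex set and $\sigma(T)=\sigma(\emptyset)-n^2|T|-e(T)$.*

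*Proof.* Set $Z(v)=x_v$ and $\hat Z(v)=x_v-1$. Let $R(y)$ count the points of $\bigcup_v(x_v+\mathbb Z)$ in $[0,y]$. Place $G_1$ so that $nR(x_v-1)$ of its students lie below $x_v-1$ and $nR(x_v)+u_v$ lie below $x_v$. This is possible because $0\le u_v<n$, so the prescribed counts increase along the line. Then $o_v-u_v=n^2$. ∎

An optimal allocation of at most $k\le n$ vouchers in this market is a densest $k$-vertex subgraph.

## 4 Optimal Deterministic Interventions

**Theorem 3.** *Given a unit interval graph on vertex set $V$, rational weights $w_v$ and an integer $0\le k\le |V|$, a deterministic polynomial-time algorithm finds a $k$-element set $S$ maximizing*
$$f(S)=\sum_{v\in S}w_v+e(S).$$

**Corollary 4.** *The following problems are solvable in polynomial time.*

1. *Minimizing $\sigma(T)$ subject to $|T|\le k$ in the market of Section 2.*
2. *Minimizing its expectation when vouchers succeed independently with a common rational probability $\tau>0$.*
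3. *Densest $k$-Subgraph and Minimum Bisection on unit interval graphs.*

*Proof.* By Proposition 1, the expected total mistreatment is $\sigma(\emptyset)-\tau^2f(T)$ for $w_\theta=(o_\theta-u_\theta)/\tau$. Trying every cardinality up to $k$ gives items 1 and 2. For item 3, take $w_v=0$ and $w_v=-\deg(v)/2$, respectively. ∎

We now turn to Theorem 3. Assume $0<k<n=|V|$ and fix an optimal set $S^*$. We use the absolute constants
$$K=10^6,\qquad L=K^4+20,\qquad \varepsilon=(3000KL)^{-2},\qquad C=2K/\varepsilon .$$

### 4.1 Blocks and windows

Order the vertices by position, and call $V_j=\{v:j\le x_v<j+1\}$ a *block*. Each block is a clique. The other neighbors of a vertex of $V_j$ form a suffix of $V_{j-1}$ and a prefix of $V_{j+1}$.

Let $J=\{0,\dots,2n+1\}$. For $j\in J$, the *window* $W_j$ is $V_{j-L}\cup\dots\cup V_{j+L}$. The *trace* of $S$ on block $j$ is $S_j=S\cap V_j$. The *distance* between two sets is the size of their symmetric difference. We write $e(X,Y)$ for the number of edges between disjoint sets, and $x^\pm=\max\{\pm x,0\}$.

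**Lemma 5.** *On a constant number of consecutive blocks, $f$ can be maximized in polynomial time for any weights. One may also force vertices in or out, prescribe the total size, bound the number of vertices chosen in each prefix of each block, and bound the distance of each trace from a given set.*

*Proof.* Process the vertices by increasing fractional part. For each block, store the number of vertices chosen and the distance accumulated so far. Choosing $v\in V_j$ earns $w_v$ plus the current counts of $V_j$ and $V_{j+1}$. This counts every induced edge once, and all constraints can be checked from the state. ∎

### 4.2 Stable sets and price lists

Fix an integer $1\le s\le2n$, the current precision. A set $S$ is *$s$-stable* if no change that preserves its size and is confined to two windows increases $f$ by more than $s^2$.

Stability compares windows that may be far apart. We replace it by conditions on single windows, linked through prices. Define the set of sizes
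$$\mathcal D=\{\lceil (s/\varepsilon)(1+\varepsilon/4)^i\rceil: i=0,1,\dots\}\cap[1,n].$$
A *price list* consists of an integer $\lambda$ within $10n^2$ of some $w_v$ and, for each $d\in\mathcal D$, two multiples $p_d,P_d$ of $\varepsilon/4$ in $[-2,2]$. Since $|\mathcal D|=O(\log n)$, there are $n^{O(1)}$ price lists.

Given a price list and a set $S$, put $h_S(v)=w_v+|N(v)\cap S|$ and
$$\operatorname{add}_j(d)=\max\Big\{-2,\ \max_X\frac{f(S\cup X)-f(S)-\lambda d}{d^2}\Big\},$$
$$\operatorname{rem}_j(d)=\min\Big\{2,\ \min_Y\frac{f(S)-f(S\setminus Y)-\lambda d}{d^2}\Big\}.$$
Here $X$ and $Y$ range over the $d$-element subsets of $W_j\setminus S$ and $W_j\cap S$, respectively. An empty range gives the value $-2$ or $2$.

A pair $(j,d)\in J\times\mathcal D$ is a *mark* of $S$ if $\operatorname{add}_j(d)\ge p_d+\varepsilon/2$ or $\operatorname{rem}_j(d)\le P_d-\varepsilon/2$. An index $j$ is *calm* for $S$ if there is no mark $(j,d)$ with $d\le480Cs$.

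**Definition 6.** The set $S$ is *admissible* for the price list if the following hold.

- **(A1)** No size-preserving change confined to one window increases $f$ by more than $s^2$.
- **(A2)** For every window $W$, both $\sum_{v\in W\setminus S}(h_S(v)-\lambda-2s)^+$ and $\sum_{v\in W\cap S}(\lambda-2s-h_S(v))^+$ are at most $s^2$.
- **(A3)** For all $j$ and $d$, $\operatorname{add}_j(d)\le P_d$ and $\operatorname{rem}_j(d)\ge p_d$.
- **(A4)** $S$ has at most $(8L+6)|\mathcal D|$ marks.

**Lemma 7.** *There is an absolute constant $D$ such that every $s$-stable set $S\neq V$ is admissible for some price list under which all but at most $D$ indices are calm.*

The proof is in Appendix C. The next theorem is the main structural result, and is proved in Appendices A and B.

**Theorem 8.** *Fix $s$, a price list and $j\in J$. Let $\mathcal F$ be a family of admissible sets for which $j$ is calm, and whose traces on $V_j$ are pairwise at distance at least $1000Cs$. Then $|\mathcal F|\le n^{O(1)}$, with an absolute exponent.*

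### 4.3 The algorithm

The algorithm keeps a list of subsets of each block, always including the empty set. The lists are *$r$-accurate* if, for all but at most $D+12$ indices $j$, list $j$ contains a set within distance $r$ of $S^*_j$. Each round first enlarges the lists and then thins them.

**Lemma 9.** *Given $4000Cs$-accurate lists, one can compute new lists containing all traces of some $s$-stable $k$-element set $T$ such that $|T_j\triangle S_j^*|<500s$ for all but at most 12 indices $j$. If $s=1$, then $T$ is optimal. The time is polynomial in the size of the instance and of the given lists.*

The proof is in Appendix D.

**Lemma 10.** *From the lists produced by Lemma 9, one can compute $2000Cs$-accurate lists of size $n^{O(1)}$, with an absolute exponent. The time is polynomial in the size of the instance and of the given lists.*

*Proof.* Fix a price list and an index $j$. Call a member of list $j$ *viable* if it is the trace of an admissible set for which $j$ is calm and all of whose traces are listed.

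Viability is a shortest path problem. Conditions (A1)–(A3) for $W_i$, and the marks $(i,d)$, depend only on the traces on blocks $i-L-1,\dots,i+L+1$. They can be computed by Lemma 5. Let layer $i$ consist of the tuples of listed traces on these blocks that satisfy (A1)–(A3) for $W_i$. Join tuples of consecutive layers that agree on their overlap, and let the cost of a tuple be its number of marks $(i,d)$. A trace is viable exactly when some path through all layers has cost at most $(8L+6)|\mathcal D|$ and uses, in layer $j$, a tuple with that trace for which $j$ is calm.

Keep a maximal family of viable traces at pairwise distance at least $1000Cs$. The new list $j$ is the union of these families over all price lists, together with the empty set. Theorem 8 bounds its size.

By Lemma 7, there is a price list under which $T_j$ is viable for all but $D$ indices. Hence, for all but $D+12$ indices, a kept trace lies within $1000Cs+500s\le2000Cs$ of $S^*_j$. ∎

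*Proof of Theorem 3.* Start with the power of two $s\in[n,2n)$ and the lists $\{\emptyset\}$, which are $4000Cs$-accurate. While $s>1$, apply Lemmas 9 and 10 and halve $s$. The size bound of Lemma 10 does not depend on the round, so these $O(\log n)$ rounds take polynomial time.

When $s=1$, apply Lemma 9 once more. The lists now contain all traces of an optimal set. A dynamic program over the blocks, storing the last trace and the number of vertices chosen, finds an optimal set. ∎

## 5 Discussion

The interaction between vouchers does not make total mistreatment computationally hard to minimize in this model, whatever the scores are. We have not optimized the constants, and an algorithm with a small exponent would be valuable.

The result relies on a common ranking of schools, on measuring losses in individual seats, and on a common bias. It does not address incentives to underperform, which Faenza et al. show can arise under deterministic targeting. On the graph side, our proof uses equal interval lengths throughout, and we make no claim about general interval graphs.

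## Appendix A. Auxiliary results on exchanges

A *signed set* $H=(A,B)$ consists of disjoint sets of *plus* and *minus* vertices. Its *cut edges* are those between $A$ and $B$. Write
$$a_j=|A_j|,\qquad b_j=|B_j|,\qquad \kappa_j=a_j-b_j,\qquad M_j=\max\{a_j,b_j\},$$
and $\varphi(v)=|N[v]\cap A|-|N[v]\cap B|$, where $N[v]$ includes $v$.

For $X\subseteq B$, changing the sign of $X$ lowers the number of cut edges by $\Gamma(X)=e(X,A)-e(X,B\setminus X)$. We have
$$\Gamma(X)=\sum_{v\in X}\varphi(v)+2e(X)+|X|\le\sum_{v\in X}\varphi(v)+|X|^2, \tag{1}$$
with equality if $X$ lies in one block. For $X\subseteq A$ we define $\Gamma(X)$ symmetrically, and (1) holds with $-\varphi$.

An *exchange* reassigns signs while preserving the number of plus vertices. Its *gain* is the decrease in the number of cut edges. Two sets $S,T$ determine the signed set $(S\setminus T,\,T\setminus S)$. An exchange to $(A',B')$ produces $S'=(S\cap T)\cup A'$ and $T'=(S\cap T)\cup B'$. These have the same sizes as $S$ and $T$, and
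$$f(S')+f(T')=f(S)+f(T)+\text{gain}. \tag{2}$$

*Sorting* is the exchange that makes the leftmost $|B|$ signed vertices minus and the others plus.

**Lemma 11.** *Let $g$ be the gain of sorting, and let $\kappa=\max_j|\kappa_j|$.*

1. *There is an index $c$ with $\sum_{|j-c|\ge2}a_jb_j\le g+3\kappa^2$.*
2. *Let $t$ be a positive integer with $\kappa\le t$ and $g\le t^2$. Suppose some block has at least $500t$ signed vertices. Then, for some $d\in\{40t,240t\}$, there are $d$-element sets $X^+\subseteq A$ and $X^-\subseteq B$ with $\Gamma(X^\pm)\ge3d^2/4$.*

*Proof.* Choose $c$ so that, after sorting, all earlier blocks are minus and all later blocks are plus. Say block $c$ then has $a_c-u$ plus and $b_c+u$ minus vertices. Put $u'=u-\kappa_c$. The number of cut edges inside block $c$ falls by $uu'$.

For a signed $v\in V_{c+1}$, let $\nu_v$ count the vertices of $V_c$ that originally have the sign of $v$ and are not adjacent to it. Suppose $v$ originally has $o$ cut edges to $V_c$. Its neighbors there form a suffix. So after sorting it has $(o-\nu_v+u)^+$ cut edges to $V_c$ if it was plus, and $(o-\nu_v+u')^+$ if it was minus. The increase is at most $(u-\nu_v)^+$ or $(u'-\nu_v)^+$, respectively.

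Likewise, the increase for a vertex of $V_{c-1}$ is at most $u^-$ if it was minus, and at most $u'^-$ if it was plus. After sorting, every cut edge meets $V_c$. Since $uu'\ge u^+u'^++u^-u'^--\kappa^2/4$, collecting terms gives
$$\begin{aligned}
g+\frac{\kappa^2}{4}\ \ge\ &\sum_{|j-c|\ge2}a_jb_j+\sum_{v}\min\{\nu_v,u^+,u'^+\}\\
&+(a_{c+1}-u'^+)(b_{c+1}-u^+)+(a_{c-1}-u^-)(b_{c-1}-u'^-),
\end{aligned} \tag{3}$$
where $v$ ranges over the signed vertices of $V_{c+1}$. In each of the last two products the factors differ by at most $2\kappa$, so the product is at least $-\kappa^2$. This proves item 1.

Under the hypotheses of item 2, each of the two sums in (3) is at most $4t^2$, and each of the two products is at most $3t^2$. Hence $M_j\le3t$ for $|j-c|\ge2$, and all four factors have absolute value at most $3t$. By (1), it suffices to find for each sign $d$ vertices of that sign in one block with $|\varphi|\le d/4$.

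**Case I: $|u|\le50t$.** Then $M_{c-1}+M_{c+1}\le57t$. So the large block is block $c$, and $a_c,b_c\ge249t$. Its vertices have $|\varphi|\le58t$. Take $d=240t$.

**Case II: $u>50t$.** Then $a_c\ge u$, so $a_c,b_c>49t$. Also $a_{c+1},b_{c+1}>46t$, and $M_{c-1},M_{c+2}\le3t$. Call a signed $v\in V_{c+1}$ *good* if $\nu_v<t$. By (3), at most $4t$ are not good. Let $v_0$ be the rightmost good vertex.

More than $48t$ vertices of $V_c$ have the sign of $v_0$ and are adjacent to it. Each is adjacent to all but at most $4t$ signed vertices of $V_{c+1}$, so it has $|\varphi|\le9t$.

More than $42t$ good vertices have the opposite sign. Each lies left of $v_0$, and therefore misses fewer than $t$ vertices of either sign in $V_c$. So it has $|\varphi|\le6t$. Take $d=40t$.

The case $u<-50t$ becomes Case II after reflecting the line and swapping the signs. ∎

## Appendix B. Proof of Theorem 8 and related facts

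### B.1 A rigidity lemma

Call a set $X$ of vertices of one sign *efficient* if $|X|\ge s/\varepsilon$ and $\Gamma(X)\ge\varepsilon|X|^2$.

**Lemma 12.** *Let $j_0\in J$, and let $H$ be a signed set with the following properties.*

- **(R1)** *Every exchange confined to one window has gain at most $2s^2$.*
- **(R2)** *Every $X\subseteq B$ inside one window has $\sum_{v\in X}\varphi(v)\le4s|X|+2s^2$. The same holds for $X\subseteq A$ with $-\varphi$.*
- **(R3)** *If $X\subseteq W_j$ is efficient, then no $i$ with $|i-j|\le L$ satisfies $\varepsilon|X|\le|\kappa_i|\le|X|/\varepsilon$.*
- **(R4)** *$\kappa_i=0$ whenever $|i-j_0|\le2L$.*

*Then $a_{j_0}+b_{j_0}<1000Cs$, or $W_{j_0}$ contains an efficient set of size at most $480Cs$.*

*Proof.* Shift the indices so that $j_0=0$. We first truncate $H$ where one sign becomes dominant. We then use (R3) at the place where the remaining part is largest.

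**Step 1: Truncation.** Let $z_j$ count the cut edges incident with the larger of $A_j$ and $B_j$ (either one in case of a tie). Call block $j$ *lopsided* if $M_j^2>Kz_j$. A block with $\kappa_j=0$ is not lopsided.

Let $\omega>2L$ be the least positive lopsided index. If there is none, put $\omega=\infty$ and discard nothing on the right. Otherwise suppose that plus is the majority in block $\omega$. The other case is symmetric.

Let $\alpha$ be the $\lceil a_\omega/2\rceil$-th vertex of $A_\omega$, and let $Y$ be its set of minus neighbors. Then $B_\omega\subseteq Y$. Each vertex of $Y$ is adjacent to at least half of $A_\omega$, so $|Y|<2a_\omega/K$. Also $b_\omega<a_\omega/K$, because $a_\omega b_\omega\le z_\omega$. An edge between minus vertices on opposite sides of $\alpha$ has both ends in $Y$.

We discard vertices according to two cases. The *leak* is the number of edges from a minus vertex not discarded here to a minus vertex discarded here.

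*Soft case: $a_\omega\le16(b_{\omega-1}+b_{\omega-2}+s)$.* Discard everything to the right of $\alpha$. The leak is at most $|Y|^2/4\le a_\omega^2/K^2$.

*Hard case: otherwise.* Discard all blocks from $\omega$ on. If $\kappa_{\omega-1}>0$, also discard $\kappa_{\omega-1}$ plus vertices of block $\omega-1$.

In the hard case, let $Y'$ be the part of $Y$ to the left of $\alpha$. Every edge in the leak meets $Y'$. For $v\in Y'$, the minus vertices of $N[v]$ lie in $B_{\omega-2}\cup B_{\omega-1}\cup Y$, so there are at most $a_\omega/8$ of them. Hence
$$\varphi(v)\ge3a_\omega/8\ge4s+a_\omega/8.$$
By (R2), $|Y'|a_\omega/8\le2s^2$. The leak is therefore at most $2s^2$.

Truncate in the mirror-image way to the left of 0, using the majority sign found there. Primes will denote counts of kept vertices. In the soft case $a_\omega/3\le\kappa'_\omega\le a_\omega$. Consequently, for every $i$,
$$\kappa_i'=0\qquad\text{or}\qquad|\kappa'_i|/2\le|\kappa_i|\le3|\kappa'_i|. \tag{4}$$
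Define
$$q_j=\min_{j-3\le i\le j+2}\max\{M'_i,M'_{i+1}\},\qquad m_j=\max\{|\kappa'_j|,q_j\},\qquad m=\max_jm_j .$$

Steps 2–4 show that $m\le Cs$. Suppose instead that $m=m_{j^*}>Cs$. By symmetry, assume that $j^*\ge0$ and, if $\omega<\infty$, that plus is the majority in block $\omega$. There is a kept vertex in some block with index at most $j^*$, and one in some block with index at least $j^*$. So $W_{j^*}$ is defined and $j^*\le\omega$. In either case of Step 1, the leak on the right is at most $9m^2/K^2$.

**Step 2: A region with a small boundary.** We choose an interval $I=[j_1,j_2]$ containing $j^*$, and write $\Xi=\sum_{j\in I}m_j^2\ge m^2$.

If some $j\in[j^*+7,\,j^*+7+K^4]$ has $m_j\le m/K$, put $j_2=j-7$. Otherwise put $j_2=j^*+7+K^4$, in which case $\Xi\ge K^2m^2$. Either way $m_{j_2+7}^2\le\Xi/K^2$. Choose $j_1$ symmetrically.

By the definition of $q_j$, there are $i_1\in[j_1-9,j_1-4]$ and $i_2\in[j_2+4,j_2+9]$ with
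$$M'_{i_1-1},\,M'_{i_1}\le m_{j_1-7},\qquad M'_{i_2},\,M'_{i_2+1}\le m_{j_2+7}.$$
Let $F$ be the signed set of kept vertices in blocks $i_1,\dots,i_2$. It lies in $W_{j^*}$. The left truncation affects neither these blocks nor their neighbors.

Let $\Lambda$ count the minus–minus edges of $H$ leaving $F$, together with the plus–plus edges between $F$ and $V_{i_1-1}$. Then $\Lambda\le2m_{j_1-7}^2+m_{j_2+7}^2+9m^2/K^2$, so
$$\Lambda+2s^2\le\min\{13\,\Xi/K^2,\ 4m^2\}. \tag{5}$$

Sort $F$ and leave the rest of $H$ unchanged. A vertex of $V_{i_1-1}$ is adjacent to a prefix of $F$. Every other signed vertex outside $F$ is adjacent to a suffix, possibly empty. This includes the plus vertices discarded from block $\omega-1$, because $F$ then has no vertices in later blocks.

Sorting does not decrease the number of minus vertices in any prefix, or of plus vertices in any suffix. So the cut edges to $F$ can become more numerous only at a plus vertex of $V_{i_1-1}$ or at a minus vertex on the right. At such a vertex the increase is at most its original number of same-sign neighbors in $F$. The total increase is thus at most $\Lambda$. By (R1), the gain $g$ of sorting $F$, considered on its own, satisfies
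$$g\le\Lambda+2s^2. \tag{6}$$

**Step 3: An unbalanced block.** Let $\kappa=\max_{i_1\le i\le i_2}|\kappa'_i|\le m$, and let $c$ be given by Lemma 11(1) for $F$. For each $j\in I$, some two consecutive indices in $[j-3,j+3]$ avoid $\{c-1,c,c+1\}$. One of them, say $i$, has $q_j\le M'_i$. Since $(M'_i)^2\le\kappa^2+2a'_ib'_i$, we get $m_j^2\le\kappa^2+2a'_ib'_i$.

Each $i$ is used at most seven times, and $|I|\le2L$. By (5) and (6),
$$\Xi\le2L\kappa^2+14\,(13\,\Xi/K^2+3\kappa^2).$$
Hence $m^2\le\Xi\le L^2\kappa^2$. By (4), some $i\in[i_1,i_2]$ satisfies
$$m/(2L)\le|\kappa_i|\le3m. \tag{7}$$

**Step 4: An efficient set.** We find a set $X$ of minus vertices of $F$ with
$$|X|\le3000Lm,\qquad\Gamma(X)\ge m^2/K^2, \tag{8}$$
where $\Gamma$ is computed in $H$.

Suppose first that some block of $F$ has at least $1000m$ vertices. By (5) and (6), Lemma 11(2) applies to $F$ with $t=2m$. It gives a minus set of size $80m$ or $480m$. Passing from $F$ to $H$ lowers its $\Gamma$ by at most $\Lambda\le4m^2$, so (8) holds.

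Otherwise let $X$ consist of all minus vertices of $F$. The size bound in (8) holds. Let $y_j$ count the cut edges of $H$ whose minus end is a kept vertex of blocks $j-2,\dots,j+1$. We claim that
$$(M'_j)^2\le800(Ky_j+s^2)\qquad\text{for } j\ge-L. \tag{9}$$

For $j\le\omega-2$, this follows from $M_j^2\le Kz_j\le Ky_j$. To treat the remaining indices, let $i\in\{\omega-2,\omega-1\}$. At least $b_i^2/K$ cut edges meet $B_i$: if $b_i\le a_i$ the edges inside the block suffice, and otherwise we use that the block is not lopsided. This proves (9) in the hard case, where $M'_{\omega-1}=b_{\omega-1}$.

In the soft case, the same observation gives
$$a_\omega^2\le768(b_{\omega-1}^2+b_{\omega-2}^2+s^2)\le768(Ky_j+s^2)\qquad\text{for } j\in\{\omega-1,\omega\}.$$
This covers $j=\omega$. It remains to consider $j=\omega-1$ with plus in the majority. There
$$a_{\omega-1}^2\le K(y_{\omega-1}+a_{\omega-1}b_\omega)\le Ky_{\omega-1}+a_{\omega-1}a_\omega .$$
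Thus $a_{\omega-1}^2\le2Ky_{\omega-1}+a_\omega^2$, which completes the proof of (9).

Since $m_j\le\max\{M'_j,M'_{j+1}\}$, summing (9) over $j_1\le j\le j_2+1$ gives
$$\Xi\le1600\,\big(4K\,e(X,A)+2Ls^2\big).$$
As $3200Ls^2\le\Xi/2$, we obtain $e(X,A)\ge\Xi/(12800K)\ge78\,\Xi/K^2$. By (5), $\Gamma(X)\ge e(X,A)-\Lambda\ge m^2/K^2$. This proves (8).

By (1) and (R2), $\Gamma(X)\le(|X|+2s)^2$. So $|X|\ge m/(2K)\ge s/\varepsilon$. By (8), $\Gamma(X)\ge\varepsilon|X|^2$, so $X$ is efficient. Moreover $\varepsilon|X|\le m/(2L)$ and $|X|/\varepsilon\ge3m$. Now (7) contradicts (R3) in $W_{j^*}$. Therefore $m\le Cs$.

**Step 5: Conclusion.** Since $q_{-7},q_7\le Cs$, there are $i_1\in[-9,-4]$ and $i_2\in[4,9]$ with $M_i\le Cs$ for $i\in\{i_1-1,i_1,i_2,i_2+1\}$. Define $F$ and $\Lambda$ from these indices as in Step 2. No nearby vertex was discarded, so $\Lambda\le3C^2s^2$.

All blocks of $F$ have $\kappa_i=0$, and the argument for (6) gives $g\le t^2$ with $t=2Cs$. If $a_0+b_0\ge1000Cs$, then Lemma 11(2) gives a minus set $X\subseteq W_0$ of size $80Cs$ or $480Cs$. In $H$ it has $\Gamma(X)\ge3|X|^2/4-\Lambda\ge|X|^2/2$, so it is efficient. ∎

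### B.2 Counting traces

**Lemma 13.** *Let $S$ and $T$ be admissible for the same price list. Then $(S\setminus T,\,T\setminus S)$ satisfies (R1) and (R2). If $X\subseteq W_i$ is efficient, then $S$ and $T$ have a common mark $(i,d)$ with $d\le|X|\le2d$.*

*Proof.* Property (R1) follows from (A1) and (2). For $v\in T\setminus S$ we have $\varphi(v)=h_S(v)-h_T(v)-1$, so (A2) gives (R2) for minus sets. Plus sets are symmetric.

Let $X$ be efficient, say $X\subseteq B=T\setminus S$. Choose $d\in\mathcal D$ with $d\le|X|\le(1+\varepsilon/4)d$. The numbers $e(\{v\},A)-e(\{v\},B\setminus X)$ for $v\in X$ sum to $\Gamma(X)$. Let $X'$ consist of the $d$ vertices with the largest such numbers. Then
$$\Gamma(X')\ge\frac d{|X|}\,\Gamma(X)-d(|X|-d)\ge\varepsilon d^2/2 .$$
Also $\Gamma(X')=[f(S\cup X')-f(S)]-[f(T)-f(T\setminus X')]$. Hence
$$\operatorname{add}^S_i(d)\ge\operatorname{rem}^T_i(d)+\varepsilon/2 .$$
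By (A3), $\operatorname{rem}^T_i(d)\ge p_d$, so $(i,d)$ is a mark of $S$. Likewise $\operatorname{add}^S_i(d)\le P_d$, so it is a mark of $T$. ∎

*Proof of Theorem 8.* Let $Q=2\varepsilon^{-2}+2$. The *label* of $S$ at $(i,d)$ is the vector
$$\Big(\big\lfloor |S_l|/(\varepsilon d)\big\rfloor\bmod Q\Big)_{|l-i|\le L}.$$
If two sets have the same label at $(i,d)$, then each $l$ with $|l-i|\le L$ has $|\kappa_l|<\varepsilon d$ or $|\kappa_l|>2d/\varepsilon$.

Draw an independent, uniformly random target label for every $(i,d)$. Say that $S$ *survives* if its label equals the target at each of its marks. By (A4), this has probability at least
$$Q^{-(2L+1)(8L+6)|\mathcal D|}=n^{-O(1)}.$$

Two survivors have equal labels at every common mark. By Lemma 13, their signed set satisfies (R1), (R2) and (R3).

Suppose two distinct survivors in $\mathcal F$ also have equal counts on all blocks within $2L$ of $j$. Then Lemma 12 applies with $j_0=j$. Its first alternative contradicts the assumed distance between their traces. By Lemma 13, its second alternative gives a mark $(j,d)$ with $d\le480Cs$, although $j$ is calm.

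So at most $(n+1)^{4L+1}$ members of $\mathcal F$ survive in every outcome. Taking expectations gives $|\mathcal F|\le n^{O(1)}$. ∎

## Appendix C. Proof of Lemma 7

Condition (A1) follows from stability.

Let $\lambda$ be the least integer for which the first sum in (A2) is at most $s^2$ in every window. It exists because $S\neq V$. By minimality, some window contains a set $X_0$ of vertices outside $S$ whose values $h_S$ all exceed $\lambda+2s-1$, with total excess more than $s^2$. Each of these values is at most $\lambda+2s+s^2$. Hence $\lambda$ is within $10n^2$ of some weight.

Suppose the second sum in (A2) exceeds $s^2$ in some window, and let $Y_0$ be the set of vertices with positive terms. Put $t=\min\{|X_0|,|Y_0|,s\}$. Add $t$ vertices of $X_0$ and remove $t$ vertices of $Y_0$. This increases $f$ by at least $(4s-1)t-t^2$, plus the excesses and shortfalls of the vertices moved.

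If $t=s$, the first term exceeds $s^2$. Otherwise it is nonnegative and all of $X_0$ or all of $Y_0$ is moved, so the increase again exceeds $s^2$. This contradicts stability and proves (A2).

By (A2), adding $d$ vertices of a window increases $f$ by at most $\lambda d+2sd+s^2+d^2/2$. Thus $\operatorname{add}_j(d)\le1$ for $d\in\mathcal D$. Symmetrically, $\operatorname{rem}_j(d)\ge-1$. Let $p_d$ be $\min_j\operatorname{rem}_j(d)$ rounded down to a multiple of $\varepsilon/4$, and let $P_d$ be $\max_j\operatorname{add}_j(d)$ rounded up. This defines a price list satisfying (A3).

If $|i-j|\ge2L+2$, then $W_i$ and $W_j$ are disjoint and no edge joins them. Adding $d$ vertices in $W_j$ and removing $d$ in $W_i$ shows, by stability, that
$$\operatorname{add}_j(d)\le\operatorname{rem}_i(d)+\varepsilon^2 .$$
This also holds if $\operatorname{add}_j(d)=-2$ or $\operatorname{rem}_i(d)=2$, by the bounds above.

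For each $d$, fix one index minimizing $\operatorname{rem}_i(d)$ and one maximizing $\operatorname{add}_i(d)$. The last inequality shows that every mark $(j,d)$ has $j$ within $2L+1$ of one of them. So each size has at most $8L+6$ marks, which gives (A4). Finally, the number of sizes $d\le480Cs$ in $\mathcal D$ is bounded by an absolute constant. This bounds the number of indices that are not calm. ∎

## Appendix D. Proof of Lemma 9

Put $r=4000Cs$ and $\rho=\lfloor s^2/(8(4L+6)r)\rfloor$. Note that $r/(\rho+1)$ is bounded by an absolute constant.

Call $j$ *known* if list $j$ contains a set $R_j$ within distance $r$ of $S_j^*$. Empty blocks count as known, with $R_j=\emptyset$. Split $J$ into *pieces* by cutting between $j$ and $j+1$ whenever both are known. A piece has at most $2(D+12)+1$ blocks. Its end blocks and the two blocks just outside it are known.

**Candidates.** For a piece $[i,i']$, consider the following data:

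- the counts $|S_j^*|$ for $i\le j\le i'$;
- the sets $R_{i-1},R_i,R_{i'},R_{i'+1}$;
- for $j\in\{i,i'\}$, every $(\rho+1)$-th vertex of $S_j^*\setminus R_j$ and of $R_j\setminus S_j^*$.

These data give an estimate, with error at most $\rho$, of the number of vertices of $S^*$ in each prefix of an end block.

Use Lemma 5 to maximize $f(U)+e(U,R_{i-1}\cup R_{i'+1})$ over subsets $U$ of the piece with the given block counts. On each end block $j$, require that $U_j$ be within distance $r$ of $R_j$ and that its prefix counts be within $\rho$ of the estimates. The restriction of $S^*$ to the piece is feasible.

The algorithm tries all intervals of at most $2(D+12)+1$ blocks and all possible values of the data. There are polynomially many. It lists the traces of one maximizer for each feasible choice. Let $T$ be the union of the maximizers obtained from the true pieces and the true data. Then $|T|=k$, and all its traces are listed.

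**Loss.** Let $\delta=\mathbf 1_T-\mathbf 1_{S^*}$. On an end block of a piece, $\delta$ has at most $2r$ nonzero entries and total zero. Its sum over any prefix or suffix has absolute value at most $2\rho$.

Replace $S^*$ by $T$ on one piece. The objective maximized above does not decrease. That objective uses $R_j$ in place of $S^*_j$ on the two outside blocks, which differ in at most $2r$ vertices in total. Each of these vertices is adjacent to a prefix or suffix of an end block. So $f$ falls by at most $4\rho r$.

When two consecutive pieces are both replaced, there is an additional term $\sum\delta_u\delta_v$ over the edges between them. Its absolute value is at most $2r\cdot2\rho$. Hence replacing any $p$ pieces gives a $k$-element set of value at least
$$f(S^*)-8\rho rp\ \ge\ f(S^*)-\frac{p\,s^2}{4L+6}. \tag{10}$$
If $s=1$, then $\rho=0$ and $T$ is optimal.

**Stability.** The effect of a change in two windows depends only on the traces on at most $4L+6$ blocks. Replace $S^*$ by $T$ on the pieces meeting these blocks. By (10), the resulting set is within $s^2$ of optimal. So a size-preserving change increases $f$ by at most $s^2$, and $T$ is $s$-stable.

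**Distance.** Consider the signed set $(S^*\setminus T,\,T\setminus S^*)$ restricted to one or two pieces. By (2) and (10), every exchange on it has gain at most $s^2$. Also every $\kappa_j$ is zero.

Call a block *large* if it has at least $500s$ signed vertices. By Lemma 11(1), a piece has at most three large blocks. If it has one, Lemma 11(2) with $t=s$ gives sets $X^+$ and $X^-$ in it of a common size $d\in\{40s,240s\}$.

Two such pieces with the same $d$ must be consecutive. Otherwise no edge joins them, and changing the signs of $X^+$ in one and $X^-$ in the other is an exchange with gain at least $3d^2/2>s^2$. So at most four pieces contain large blocks, and at most 12 blocks are large. ∎
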